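\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\En}{\mathcal{E}}
\newcommand{\tmix}{\tau_{mix}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Estimating a Mixing Time $\tau\le\sqrt n$ Takes $\tilde\Theta(\sqrt\tau)$ Rounds\\ in Networks of Logarithmic Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many rounds a node of an undirected network needs, in the CONGEST model, to estimate the mixing time of the random walk that starts from it. Das Sarma, Nanongkai, Pandurangan and Tetali (PODC 2010) gave an algorithm for a relaxed form of this problem, and asked whether $\tilde O(\sqrt{\tau}+n^{1/4})$ rounds suffice on an $n$-node network with mixing time $\tau$. We prove that every randomized algorithm for the relaxed problem needs
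\[
\tilde\Omega\bigl(\min\{\tau^{1/2},\; n^{1/5}\tau^{1/10},\; n^{2/7}\}\bigr)
\]
rounds on some simple unweighted network with at most $n$ nodes, diameter $O(\log n)$ and mixing time at most $\tau$. This holds even if the estimate may be off by a polylogarithmic factor. Chebyshev acceleration solves the problem in $\tilde O(\sqrt\tau+D)$ rounds, where $D$ is the diameter, so the bound is tight for $\tau\le\sqrt n$. For larger $\tau$ we have no matching algorithm, but the bound shows that the exponent $1/2$ in the proposed running time cannot be lowered, even if the additive $n^{1/4}$ is kept. The main step is a two-party communication lower bound for distinguishing an expanding graph of maximum degree three from one that falls into equal disconnected parts. As an application, we show that a source needs $\tilde\Omega((k\ell)^{1/3})$ rounds to sample the destinations of $k\le\sqrt\ell$ walks of length $\ell$ on simple networks of polynomial size and logarithmic diameter.
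\end{abstract}

\section{Introduction}

A network that samples its nodes by random walks has to decide how long the walks should be. The right length is the mixing time, which depends on the whole topology and is not known to any single node. Das Sarma, Nanongkai, Pandurangan and Tetali~\cite{DNPT} showed how a network can estimate this quantity by itself, as an application of their fast random walk algorithm. Their concluding section proposes $\tilde O(\sqrt\tau+n^{1/4})$ rounds as a target for the task.

In this paper we determine how far the dependence on $\tau$ can be improved. A classical polynomial approximation meets the target, apart from an additive diameter term and an inverse-polynomial slack in the threshold that defines mixing. Our main result is that the square root cannot be beaten, even on simple unweighted networks of logarithmic diameter.

The difficulty in proving this is that the estimate of~\cite{DNPT} is very tolerant. A hard pair of instances must consist of a network that has mixed almost perfectly and one in which a constant fraction of the probability is still misplaced. We hide a difference of this kind in a random switching network, and then divide the switches between two distant parts of the communication network.

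\subsection{Distributed Computing Model}

The network is a connected, simple, unweighted graph $G$ with $n$ nodes, $m$ edges and diameter $D$. We assume that $G$ is not bipartite, so that the random walk mixes. Nodes have distinct identifiers in $\{1,\dots,n\}$ and initially know those of their neighbors. We use the CONGEST model: computation proceeds in synchronous rounds, an edge carries $O(\log n)$ bits in each direction per round, and local computation costs nothing. Our lower bounds allow shared randomness and knowledge of $n$, and they place no restriction on the content of messages.

We write $d(v)$ for the degree of $v$, and $\log$ for the binary logarithm. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors. For a real function $f$ on the vertices of a multigraph $H$, its \emph{energy} is
\[
\En_H(f)=\sum_{uv\in E(H)}(f(u)-f(v))^2 .
\]

\subsection{Problem Statement, Motivation, and Related Work}

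Let $P$ be the transition matrix of the simple random walk, $\pi_x(t)$ its distribution after $t$ steps from $x$, and $\pi(v)=d(v)/2m$ its stationary distribution. The distance $\|\pi_x(t)-\pi\|_1$ is at most $2$ and does not increase with $t$. As in~\cite{DNPT}, put
\[
\tau^x(\epsilon)=\min\{t:\|\pi_x(t)-\pi\|_1<\epsilon\},\qquad
\tmix^x=\tau^x(1/2e),\qquad \tmix=\max_x\tmix^x .
\]
The worst-case distance is submultiplicative in $t$, so $\tau^x(\epsilon)\le\tmix\lceil\ln(1/\epsilon)\rceil$ for $\epsilon<1$.

In the problem of~\cite{DNPT}, a source $x$ must output a number $\tilde\tau$ with
\begin{equation}\label{eq:dnpt}
\tmix^x\le\tilde\tau\le\tau^x(\epsilon_0),\qquad \epsilon_0=\Theta\bigl(1/(\sqrt n\log n)\bigr).
\end{equation}
We prove our lower bound for a still easier task.

\begin{definition}[Coarse estimate]
For $0<\eta<1$ and $\alpha\ge1$, an \emph{$(\eta,\alpha)$-estimate} at $x$ is a number $\tilde\tau$ with $\tau^x(2-\eta)\le\tilde\tau\le\alpha\,\tmix$.
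\end{definition}

Every solution of~\eqref{eq:dnpt} is an $(\eta,O(\log n))$-estimate. An approximation of $\tmix^x$ or of $\tmix$ within a polylogarithmic factor also gives a coarse estimate after scaling. An algorithm must be correct on every network and receives no promise about the mixing time. Its running time may depend on the mixing time.

The spectral method of Kempe and McSherry~\cite{KM} estimates the mixing time in $\tilde O(\tmix)$ rounds. The bound given in~\cite{DNPT} for~\eqref{eq:dnpt} is $\tilde O(n^{1/2}+n^{1/4}\sqrt{D\tau^x(\epsilon_0)})$. Molla and Pandurangan~\cite{MP} later obtained a more accurate estimate in a number of rounds nearly linear in the mixing time of the source.

The lower bounds that we know concern related quantities or richer classes of networks. For weighted graphs, $\tilde\Omega(\sqrt n+D)$ rounds are needed to approximate the conductance~\cite{DMP} and to solve Laplacian systems~\cite{FGLPSY}. For unweighted graphs, Maus and de Vos~\cite{MdV} prove $\Omega(D)$ bounds for the conductance and the spectral gap. Nanongkai, Das Sarma and Pandurangan~\cite{NDP} prove an $\Omega(\sqrt{\ell D})$ bound for sampling a walk of length $\ell$ on multigraphs. Like the earlier bound in~\cite{DNPT}, it steers the walk by exponentially growing edge multiplicities, so subdividing the edges gives simple graphs of exponential size. We know of no published polynomial lower bound for problem~\eqref{eq:dnpt} on simple networks of small diameter.

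\subsection{Our Results}

\begin{itemize}
\item {\bf A Lower Bound:} For constant $\eta$ and polylogarithmic $\alpha$, computing an $(\eta,\alpha)$-estimate takes
\[
\tilde\Omega\bigl(\min\{\tau^{1/2},\,n^{1/5}\tau^{1/10},\,n^{2/7}\}\bigr)
\]
rounds on some network with at most $n$ nodes, diameter $O(\log n)$ and $\tmix\le\tau$ (cf.\ Section~\ref{sec:lower}). The three terms are the minimum for $\tau\le n^{1/2}$, for $n^{1/2}\le\tau\le n^{6/7}$ and for $\tau\ge n^{6/7}$, respectively. In particular, for no $\delta>0$ can~\eqref{eq:dnpt} be solved in $\tilde O(\tmix^{1/2-\delta}+n^{1/4})\cdot D^{O(1)}$ rounds.

Our networks have the familiar shape of many paths of length $L$ under a shallow tree~\cite{PR,DHK}, with the paths thickened into chains of cliques as in~\cite{GK}. A walk needs about $L^2$ steps to cross a path. The usual reduction from set disjointness would join the two halves of the network through one path among $L$. The walk would then mix only after $L^3$ steps, which yields the exponent $1/3$. To reach $1/2$ we need instances that mix after polylogarithmically many crossings. We obtain them from a two-party problem that we call {\sc Gap-Expansion}.

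The lower bound for {\sc Gap-Expansion} starts from an idea of Goldreich and Ron~\cite{GR}: a hidden partition of a random graph cannot be detected until a cycle has been found. We show that cycles remain hard to find when the edges are routed through random butterflies whose switches may be inspected individually. (Such butterflies also appear in cryptography as the Thorp shuffle~\cite{MRS}.) This places the random graph inside a fixed sparse host graph. The lifting theorem of Chattopadhyay et al.~\cite{CFKMP}, which follows~\cite{GPW}, then turns the query bound into a communication bound. We realize its inner products as graphs by the register trick of Ben-Or and Cleve~\cite{BC}. Related communication bounds are known for the collision problem~\cite{GJ} and, with many players, for Max-Cut~\cite{FMW}.

\item {\bf A Matching Algorithm for $\tau\le\sqrt n$:} Problem~\eqref{eq:dnpt} can be solved deterministically in $\tilde O(\sqrt{\tau^x(\epsilon_0)}+D)$ rounds on every network (cf.\ Section~\ref{sec:upper}). This matches the lower bound when $\tau\le\sqrt n$. The algorithm evaluates Carne's expansion of $P^t$ in Chebyshev polynomials~\cite{Carne,SV}, which was also used for quantum expansion testing in~\cite{AS}. We claim no novelty for this method, and include it to establish tightness.

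\item {\bf An Application:} For $k\le\sqrt\ell$, a source needs $\tilde\Omega((k\ell)^{1/3})$ expected rounds to output the destinations of $k$ independent walks of length $\ell$, on simple networks with $\ell^{O(1)}$ nodes and diameter $O(\log\ell)$ (cf.\ Section~\ref{sec:app}). Here $k$ multiplies $\ell$, whereas it enters the lower bound of~\cite{DNPT} only additively.
\end{itemize}

\section{A Square-Root Time Algorithm}\label{sec:upper}

\subsection{Description of the Algorithm}

Fix a constant $c\ge1$ and a threshold $\epsilon$. Let $T_j$ be the Chebyshev polynomial with $T_j(\cos\theta)=\cos j\theta$, and let $S_t$ be a sum of $t$ independent uniform signs. Since $\cos^t\theta=\mathbb E\cos(S_t\theta)$, we have
\begin{equation}\label{eq:carne}
\pi_x(t)=\sum_{j\ge0}\Pr(|S_t|=j)\,p_j,\qquad\text{where } p_j=\pi_x(0)\,T_j(P).
\end{equation}
The row vectors $p_j$ satisfy $p_1=p_0P$ and $p_{j+1}=2p_jP-p_{j-1}$. Each step of this recurrence needs one exchange between neighbors.

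The source first builds a BFS tree, through which all nodes learn $n$ and $m$. To \emph{test} a length $t$, the nodes evaluate~\eqref{eq:carne} up to the term $J=\lceil\sqrt{2t\ln(16n^{c+1})}\,\rceil$. They then add up the distance to $\pi$ along the tree. The source \emph{accepts} $t$ if the result is less than $\epsilon+n^{-c}/2$. It tests $t=0,1,2,4,\dots$ until some length is accepted. If that length is positive, it uses bisection to find an accepted length whose predecessor is rejected. It outputs the length found.

\subsection{Analysis}

\begin{theorem}\label{thm:upper}
For a constant $c\ge 1$ and $n^{-c}\le\epsilon<1$, the algorithm outputs $\tilde\tau$ with $\tau^x(\epsilon+n^{-c})\le\tilde\tau\le\tau^x(\epsilon)$ in $\tilde O(\sqrt{\tau^x(\epsilon)}+D)$ rounds.
\end{theorem}

For large $n$, the choice $\epsilon=1/2e-n^{-c}$ solves~\eqref{eq:dnpt}. The choice $\epsilon=1/2e$ takes $\tilde O(\sqrt{\tmix^x}+D)$ rounds. The theorem rests on the following lemma, proved in Appendix~\ref{app:upper}.

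\begin{lemma}\label{lem:test}
For $t\le n^{O(1)}$, a test takes $O(J+D)$ rounds and computes $\|\pi_x(t)-\pi\|_1$ with error at most $n^{-c}/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The mixing time of a connected non-bipartite simple graph is polynomial in $n$, and hence so is $\tau^x(\epsilon)$. By Lemma~\ref{lem:test}, a tested length $t\ge\tau^x(\epsilon)$ is accepted, and an accepted length is at least $\tau^x(\epsilon+n^{-c})$. This gives both inequalities. There are $O(\log n)$ tests, each with $t\le2\tau^x(\epsilon)$.
\end{proof}

\noindent{\bf The diameter term:} When $m$ is not known in advance, this term is necessary for~\eqref{eq:dnpt}. Put $x$ in a clique on $\lfloor n/4\rfloor$ nodes, and attach a path of length $\Delta\le n/4$ to another node of the clique. Let the remaining nodes form either a star centered at the far end of the path, or a clique containing that end. In the first case $\|\pi_x(1)-\pi\|_1=O(1/n)$, so $\tau^x(\epsilon_0)=1$ for large $n$. In the second case $\tmix^x>1$. Both networks have diameter $\Delta+2$, and $x$ cannot distinguish them in fewer than $\Delta$ rounds.

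\section{Lower Bound}\label{sec:lower}

This section proves our main theorem. The parameter $L$ controls the number of rounds, and $r$ trades the size of the network against its mixing time.

\begin{theorem}\label{thm:main}
Fix constants $0<\eta<1$ and $c\ge1$. Let $L$ be a sufficiently large power of two, let $1\le r\le L$ be an integer, and let $1\le\alpha\le L^c$. There is a family of networks with a common source $x$, with
\[
n\le L^4\sqrt{\alpha/r}\,\log^{11}L\qquad\text{and}\qquad D\le2\log L+4,
\]
that has the following property. Suppose an algorithm outputs an $(\eta,\alpha)$-estimate at $x$ with probability at least $0.9$ on every member. Then, on some member with $\tmix\le rL^2\log^7L$, it takes more than $L/4$ rounds with probability more than $0.1$.
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose an algorithm outputs an $(\eta,\alpha)$-estimate with probability at least $0.9$ on every network, where $\eta$ is constant and $\alpha$ is polylogarithmic in the number of nodes. For all large $n$ and $\tau$, there is a network with at most $n$ nodes, diameter $O(\log n)$ and $\tmix\le\tau$ on which, with probability more than $0.1$, it takes
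\[
\tilde\Omega\bigl(\min\{\tau^{1/2},\,n^{1/5}\tau^{1/10},\,n^{2/7}\}\bigr)
\]
rounds. In particular, its running time is not $\tilde O(\tmix^{1/2-\delta}+n^{1/4})\cdot D^{O(1)}$ for any $\delta>0$.
\end{corollary}

We reduce from the following problem.

\begin{definition}[{\sc Gap-Expansion} Problem]
Alice and Bob hold disjoint edge sets on a common set of $M$ vertices. The union is a simple graph $F$ of maximum degree three. They must decide which of the following holds, given that one does.
\begin{itemize}
\item $F$ is \emph{$\Lambda$-expanding}: for every $f$ there is a real $\mu$ with $\sum_v(f(v)-\mu)^2\le\Lambda\,\En_F(f)$.
\item $F$ is \emph{$K$-split}: its vertices fall into $K$ classes of equal size, with no edge between different classes.
\end{itemize}
Here $\Lambda\ge1$ and $K\ge2$. Protocols use public coins and may err with probability $1/3$.
\end{definition}

We first bound the communication needed for {\sc Gap-Expansion}, and then give the reduction. The proofs of the lemmas are in Appendix~\ref{app:lower}.

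\subsection{Lower Bound for the Gap-Expansion Problem}\label{sec:gap}

\begin{theorem}\label{thm:gap}
Fix an integer $K\ge2$. Let $N$ be a sufficiently large power of two and let $r\ge1$ be an integer. There are $M=O(rN\log^3(rN))$ and $\Lambda=O(r\log^5(rN))$ for which {\sc Gap-Expansion} requires $\Omega(r\sqrt N\log(rN))$ bits of communication. This holds already for the graphs of Definition~\ref{def:F}.
\end{theorem}

The bound is $\tilde\Omega(\sqrt{M\Lambda})$. For $r=1$ it is optimal up to logarithmic factors, because the players can count collisions among $\tilde O(\sqrt M)$ short walks, as in~\cite{GR2}. Below, hidden constants may depend on $K$. We write $N=2^\nu$ and $g=\lceil32\ln(200NK)\rceil$.

\paragraph{Definitions of \emph{switches}, \emph{threads} and \emph{labels}.}
We use $g$ disjoint switching networks, called \emph{butterflies}, each with $2\nu$ stages. A \emph{wire} of butterfly $i$ at level $j$ is a triple $(i,j,u)$, where $0\le j\le2\nu$ and $u\in\{0,1\}^\nu$. Let $\mathbf e_j$ be the unit vector in coordinate $j \bmod \nu$. For every $i$, every stage $1\le j\le2\nu$ and every pair $\{u,u\oplus\mathbf e_j\}$ there is a binary variable, called a \emph{switch}. If its value is $y$, it links the input wire $(i,j-1,u')$ to the wire $(i,j,u'\oplus y\mathbf e_j)$, for both $u'$ in the pair.

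Once the switches are set, the links form disjoint paths from level $0$ to level $2\nu$, which we call \emph{threads}. We regard a thread from $(i,0,u)$ to $(i,2\nu,v)$ as an edge between a left vertex $u$ and a right vertex $v$. The threads thus form a $g$-regular bipartite multigraph $B$ with $N$ vertices on each side.

For every wire $(i,2\nu,v)$ there is one more variable, with values in $\Z_K$. It is the \emph{label} of the thread through that wire. An assignment to all switches and labels defines a cover $H$ of $B$. The vertices of $H$, called \emph{junctions}, are the pairs $(u,\sigma)$ with $u\in V(B)$ and $\sigma\in\Z_K$. A thread from $u$ to $v$ with label $y$ gives the edges from $(u,\sigma)$ to $(v,\sigma+y)$, for all $\sigma$.

We use two distributions on assignments. Under $\mathcal D_1$, all variables are independent and uniform. Under $\mathcal D_0$, the switches are independent and uniform, a map $\chi:V(B)\to\Z_K$ is chosen uniformly, and
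\begin{equation}\label{eq:potential}
\text{every thread, from $u$ to $v$, has label }\chi(v)-\chi(u).
\end{equation}
In that case $\sigma-\chi(u)$ is constant along the edges of $H$, so $H$ is disconnected.

\begin{lemma}\label{lem:expand}
Under $\mathcal D_1$, with probability at least $0.99$,
\begin{equation}\label{eq:expand}
\En_H(f)\ge\frac g2\sum_{v\in V(H)}f(v)^2\qquad\text{for every $f$ of mean zero.}
\end{equation}
\end{lemma}

The next lemma is the heart of the argument. An algorithm may inspect switches in the middle of a butterfly and may leave threads partly explored. However, a thread that it touches for the first time contains no switch that it has read. One of the two ends of that thread is therefore still random.

\begin{lemma}\label{lem:cycle}
If a randomized decision tree reads at most $q$ variables, its acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $2q^2/N$.
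\end{lemma}

\paragraph{Definition of the \emph{encoding}.}
We now make each variable about $r$ times as expensive to read. There is a bit $z_{\xi,y,p}$ for every variable $\xi$, every possible value $y$ of $\xi$, and every position $p\in\{1,\dots,r\}$. A string $z$ \emph{encodes} an assignment if, for each $\xi$, exactly one of its bits is $1$, and the index $y$ of that bit is the value of $\xi$. The length of $z$ is $h=\Theta(rgN\nu)$.

Define a partial Boolean function $\varphi$ on encodings. Put $\varphi(z)=1$ if~\eqref{eq:expand} holds, and $\varphi(z)=0$ if~\eqref{eq:potential} holds for some $\chi$. Let $R(\varphi)$ be its randomized query complexity with error $1/3$.

\begin{lemma}\label{lem:query}
$R(\varphi)\ge r\sqrt N/1000$.
\end{lemma}

We pass from queries to communication by the following published result, which is proved in~\cite{CFKMP} for all search problems.

\begin{theorem}[\cite{CFKMP}]\label{thm:lift}
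There is a constant $c_0$ such that the following holds for every partial Boolean function $\varphi$ on $h$ bits, with $b=\lceil c_0\log h\rceil$. Let Alice hold $X^1,\dots,X^h\in\{0,1\}^b$, let Bob hold $Y^1,\dots,Y^h\in\{0,1\}^b$, and put $z_i=\langle X^i,Y^i\rangle\bmod2$. Computing $\varphi(z)$ with public coins and error $1/3$ requires $\Omega(b\,(R(\varphi)-O(1)))$ bits.
\end{theorem}

In our case $b=\Theta(\log(rN))$, and both $g$ and $\nu$ are $O(b)$. It remains to express the players' inputs as a graph.

\begin{definition}[Graph $F$]\label{def:F}
We begin with a fixed \emph{host} multigraph. Its vertices are the junctions and the \emph{inner vertices} $(i,j,u,\sigma)$, where $(i,j,u)$ is a wire with $j\ge1$ and $\sigma\in\Z_K$. For every $i$, the symbol $(i,0,u,\sigma)$ stands for the left junction $(u,\sigma)$. Each bit $z_{\xi,y,p}$ \emph{controls} its own host edges, as follows.
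\begin{itemize}
\item If $\xi$ is a switch, take each of the two links $(i,j-1,u)\,(i,j,u')$ that it makes when its value is $y$. The bit controls an edge from $(i,j-1,u,\sigma)$ to $(i,j,u',\sigma)$ for each $\sigma$.
\item If $\xi$ is the label at $(i,2\nu,v)$, the bit controls an edge from $(i,2\nu,v,\sigma)$ to the right junction $(v,\sigma+y)$ for each $\sigma$.
\end{itemize}

Next we replace each host edge, from $u$ to $v$, by a gadget. Let $X,Y\in\{0,1\}^b$ be the players' strings for the controlling bit. The gadget has columns $0,\dots,4b$, each consisting of four vertices $(\beta,\gamma)\in\{0,1\}^2$. Consecutive columns are joined by perfect matchings. For $s=1,\dots,b$ in turn, we use the four matchings given by the maps
\[
\gamma\gets\gamma\oplus X_s,\qquad \beta\gets\beta\oplus\gamma Y_s,\qquad
\gamma\gets\gamma\oplus X_s,\qquad \beta\gets\beta\oplus\gamma Y_s .
\]
Alice owns the first and third of them, and Bob owns the second and fourth. In columns $0$ and $4b$, the vertices with $\beta=0$ are joined to $u$, and those with $\beta=1$ are joined to $v$. Alice owns these edges.

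Finally, we replace each host vertex by a balanced binary tree with one leaf for each incident edge. Alice owns the tree edges. The resulting graph $F$ is simple, has maximum degree three, and has $M=O(rgN\nu b)$ vertices. \qed
\end{definition}

\begin{lemma}\label{lem:F}
If $\varphi(z)=1$, then $F$ is $\Lambda$-expanding with $\Lambda=O(rb^5)$. If $\varphi(z)=0$, then $F$ is $K$-split, and the trees of the junctions $(u,\sigma)$ and $(u,\sigma')$ lie in different classes whenever $\sigma\ne\sigma'$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The players construct their edges of $F$ without communication. By Lemma~\ref{lem:F}, solving {\sc Gap-Expansion} on $F$ computes $\varphi(z)$. By Lemma~\ref{lem:query} and Theorem~\ref{thm:lift}, this takes $\Omega(br\sqrt N)$ bits.
\end{proof}

\subsection{Reduction to the Mixing Time Problem}

We stretch every vertex of $F$ into a long thick path, with Alice's edges at one end and Bob's at the other. A tree makes the diameter small, and the thickness keeps the walk out of the tree.

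\begin{definition}[Network $G(F,L,w)$]
Let $L\ge8$ be a power of two and let $w\ge3$ be an integer. For every vertex of $F$ there is a \emph{tube}, which consists of \emph{layers} $1,\dots,L$. Each layer is a clique on $w$ nodes, one of which is called its \emph{port}. Consecutive layers of a tube are completely joined. For each edge $uv$ of Alice, the first layers of tubes $u$ and $v$ are completely joined. For each edge $uv$ of Bob, their last layers are completely joined.

The \emph{top tree} is a complete binary tree with leaves $o_1,\dots,o_L$, from left to right. The leaf $o_j$ is adjacent to the port of layer $j$ in every tube. The source $x$ is a fixed node, other than the port, in the first layer of a fixed tube. \qed
\end{definition}

This network is simple, connected and non-bipartite. It has $n=MLw+2L-1$ nodes and diameter at most $2\log L+4$. Every tube node has degree between $w$ and $5w$, and $2m\le6MLw^2$.

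\begin{lemma}\label{lem:fast}
If $F$ is $\Lambda$-expanding, then $\|\pi_y(t)-\pi\|_1\le n\exp(-\Omega(t/(\Lambda L^2)))$ for every node $y$ and every $t$.
\end{lemma}

\begin{lemma}\label{lem:slow}
If $F$ is $K$-split, then the walk from $x$ stays in the tubes of one class for $t$ steps with probability at least $1-5t/w^2$. Moreover, $\|\pi_x(t)-\pi\|_1\ge2-10/K-10t/w^2$.
\end{lemma}

The last lemma is the simulation argument of~\cite{DHK}, adapted to this network.

\begin{lemma}\label{lem:sim}
For any algorithm on $G(F,L,w)$ and any $t\le L/4$, Alice can obtain the state of $x$ after $t$ rounds by exchanging $O(t\log L\log n)$ bits with Bob.
\end{lemma}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=\lceil20/\eta\rceil$, and define $N$ and $t_0$ by
\begin{equation}\label{eq:param}
N=\text{the least power of two that is at least }(L/r)^2\log^4L,\qquad t_0=rL^2\log^7L .
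\end{equation}
Then $\log(rN)=\Theta(\log L)$. Theorem~\ref{thm:gap} gives instances with $M=O(L^2\log^7L/r)$ and $\Lambda=O(r\log^5L)$ that require $\Omega(L\log^3L)$ bits. Our family consists of the networks $G(F,L,w)$ for these instances, with $w=\lceil\sqrt{K\alpha t_0}\,\rceil$. They have $n=O(L^4\sqrt{\alpha/r}\log^{10.5}L)$ nodes. This is within the stated bound for large $L$, and $\log n=O(\log L)$.

If $F$ is expanding, Lemma~\ref{lem:fast} gives $\tmix=O(rL^2\log^6L)\le t_0$. Every $(\eta,\alpha)$-estimate is then at most $\alpha t_0$. If $F$ is split, Lemma~\ref{lem:slow} gives $\|\pi_x(t)-\pi\|_1\ge2-20/K\ge2-\eta$ for all $t\le\alpha t_0$. Every $(\eta,\alpha)$-estimate then exceeds $\alpha t_0$.

Suppose that, for every expanding $F$, the algorithm finishes within $L/4$ rounds with probability at least $0.9$. The players simulate $L/4$ rounds, and answer ``expanding'' exactly when $x$ has output a number that is at most $\alpha t_0$. They are right with probability at least $0.8$ in either case. By Lemma~\ref{lem:sim} they use $O(L\log^2L)$ bits, which is impossible for large $L$.
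\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $T$ be the minimum in the statement. Let $L$ be the largest power of two that is at most $T/\log^CT$, and let $r=\lfloor\min\{L,\tau/T^2\}\rfloor\ge1$. Apply Theorem~\ref{thm:main} with $\alpha$ a fixed power of $\log L$ that covers the algorithm's factor on networks of at most $L^5$ nodes. Choose the constant $C$ large compared with this power.

Then $rL^2\log^7L\le\tau$. If $r=L$, the number of nodes is at most $T^{7/2}\le n$. Otherwise $r\ge\tau/(2T^2)$, and the number of nodes is at most $T^5/\sqrt\tau\le n$. This proves the first assertion.

For the second, we may assume $\delta\le1/4$, and we take $\tau=n^{1/2+\delta}$. Then $\tau^{1/2-\delta}\le n^{1/4}$, whereas $T=n^{1/4+\delta/10}$.
\end{proof}

\section{An Application: Computing $k$ Random Walks}\label{sec:app}

The estimator of~\cite{DNPT} works by drawing many samples of a walk. Our hard instances can also be distinguished from samples, so they give a lower bound for drawing them.

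\begin{theorem}\label{thm:walks}
Let $\ell$ be sufficiently large and let $1\le k\le\sqrt\ell$. Suppose an algorithm lets a source output the destinations of $k$ independent random walks of length $\ell$ that start from it. Then it takes $\tilde\Omega((k\ell)^{1/3})$ rounds in expectation on some simple network with $\ell^{O(1)}$ nodes and diameter $O(\log\ell)$.
\end{theorem}

\begin{proof}
Put $T=(k\ell)^{1/3}\le\sqrt\ell$. Let $L$ be the largest power of two that is at most $T/\log^4T$. Take $r=\lceil L/k\rceil$, $K=2$ and $w=\ell$, and define $N$ and $t_0$ by~\eqref{eq:param}. Then
\[
\sqrt N=O(k\log^2L),\qquad t_0\le(L^3/k+L^2)\log^7L\le\ell,\qquad \log n=O(\log L).
\]
Draw $k'=k\log^5L$ independent destinations of walks from $x$ in $G(F,L,w)$. Say that a destination \emph{hits} a junction if it lies in the tube of a vertex in that junction's tree. Alice can read this off its identifier. She answers ``expanding'' exactly when both $(u,0)$ and $(u,1)$ are hit for some left vertex $u$.

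If $F$ is split, Lemmas~\ref{lem:F} and~\ref{lem:slow} show that she errs with probability at most $5k'\ell/w^2=o(1)$.

If $F$ is expanding, Lemma~\ref{lem:fast} shows that the joint law of the destinations is within $o(1)$ of $k'$ independent samples from $\pi$. The tree of a left junction has at least $rg$ vertices, and every tube has stationary mass at least $1/(6M)$. So each of the $2N$ left junctions is hit by one such sample with probability $\Omega(1/(N\log^2L))$. We may therefore generate each sample so that, with probability $\Omega(1/\log^2L)$, it hits a uniformly random left junction. With probability $1-o(1)$ this produces $\Omega(\sqrt N\log L)$ independent uniform left junctions. The first half of them contains at least $\sqrt N$ distinct junctions with probability $1-o(1)$. Each later one then completes a pair with probability at least $1/(2\sqrt N)$. Hence Alice errs with probability $o(1)$ in this case too.

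Now suppose the algorithm takes at most $L/\log^{11}L$ expected rounds on all these networks. The players simulate $\log^5L$ independent runs, each for $\lceil L/\log^5L\rceil$ rounds. By Markov's inequality, all runs finish with probability $1-o(1)$. By Lemma~\ref{lem:sim} the players use $O(L\log^2L)$ bits, whereas Theorem~\ref{thm:gap} requires $\Omega(L\log^3L)$.
\end{proof}

\section{Concluding Remarks}

On networks of logarithmic diameter with mixing time at most $\tau\le\sqrt n$, the estimation problem of~\cite{DNPT} has round complexity $\tilde\Theta(\sqrt\tau)$. For larger $\tau$ our bounds do not meet. Is $\min\{n^{1/5}\tau^{1/10},n^{2/7}\}$ the right answer there? The collision test shows that {\sc Gap-Expansion} with polylogarithmic $\Lambda$ cannot be made polynomially harder, so extending the $\sqrt\tau$ bound to a wider range seems to need a different network or a different problem. It would also be interesting to know how the answer changes when the diameter is polynomial in $n$, or when all degrees are bounded.

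\newpage
\section*{Appendix}
\appendix

\section{Omitted Proofs of Section~\ref{sec:upper} (Upper Bound)}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Give row vectors the norm $\|p\|^2=\sum_vp(v)^2/d(v)$. In this norm the map $p\mapsto pP$ is self-adjoint with spectrum in $[-1,1]$. Also $\|p\|_1\le\sqrt{2m}\,\|p\|\le n\|p\|$. Since $|T_j|\le1$ on $[-1,1]$, we have $\|p_j\|\le1$. By Hoeffding's inequality, the omitted terms of~\eqref{eq:carne} have total norm at most $2e^{-J^2/2t}\le n^{-c-1}/8$. (For $t=0$ nothing is omitted.)

In step $j$, each node $v$ sends a rounded value of $p_j(v)/d(v)$ to its neighbors. We choose the precision so that every step introduces an error of norm at most $\zeta=n^{-c-1}/(8J^2)$. An error introduced in $p_i$ reaches $p_j$ multiplied by $U_{j-i}(P)$, where $U_s$ is the Chebyshev polynomial of the second kind. As $|U_s|\le s+1$ on $[-1,1]$, every computed $p_j$ has error at most $J^2\zeta$. All entries are therefore $O(n)$, and messages of $O(\log n)$ bits suffice.

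The coefficients in~\eqref{eq:carne} are nonnegative and sum to one. So the computed vector is within $n^{-c}/4$ of $\pi_x(t)$ in the $1$-norm. Summing the distance along the BFS tree, with a further error of at most $n^{-c}/4$, takes $O(D)$ rounds.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:lower} (Lower Bound)}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:expand}}

\begin{proof}
This is the usual matrix concentration proof of the Alon--Roichman theorem~\cite{AR}. We use the matrix Hoeffding inequality~\cite[Theorem~1.3]{Tropp}: if $A_1,\dots,A_g$ are independent symmetric $s\times s$ matrices of mean zero and norm at most one, then
\[
\Pr\Bigl(\lambda_{\max}\Bigl(\sum_iA_i\Bigr)\ge t\Bigr)\le s\,e^{-t^2/8g}.
\]

Butterfly $i$ and its labels give a perfect matching from the left junctions to the right junctions. Let $\Pi_i$ be its permutation matrix. These matrices are independent. Each left junction is matched to a uniform right junction, so $\mathbb E\,\Pi_i=U$, the matrix whose entries all equal $1/(NK)$. Moreover $\|\Pi_i-U\|\le1$.

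Write $\widehat Q=\left(\begin{smallmatrix}0&Q\\Q^{\mathsf T}&0\end{smallmatrix}\right)$, and apply the inequality to $A_i=\widehat\Pi_i-\widehat U$ with $t=g/2$. The failure probability is at most $2NKe^{-g/32}\le0.01$. The adjacency matrix of $H$ is $g\widehat U+\sum_iA_i$, and $f^{\mathsf T}\widehat Uf\le0$ when $f$ has mean zero. Outside the failure event, therefore, $\En_H(f)\ge(g-g/2)\sum_vf(v)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cycle}}

\begin{proof}
It suffices to consider a deterministic tree. Call a run \emph{bad} if the threads whose labels it reads contain a cycle of $B$. Two parallel threads count as a cycle.

Fix all the switches. Under~\eqref{eq:potential} with uniform $\chi$, the labels on any forest of $B$ are independent and uniform. So every run that is not bad has the same probability under both distributions. The difference of the acceptance probabilities is thus at most the probability of a bad run under $\mathcal D_1$. Under $\mathcal D_1$ the labels are independent of the switches, so from now on we fix the labels and let only the switches be random.

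Just before the tree reads a switch, we \emph{name} its two input wires, one after the other. Just before it reads a label, we name the wire that carries the label. Let $\omega_1,\omega_2,\dots$ be the named wires, of which there are at most $2q$. Let $\theta_s$ be the thread through $\omega_s$, and call it \emph{new} if it differs from $\theta_1,\dots,\theta_{s-1}$. Observe that
\begin{equation}\label{eq:new}
\text{a new thread $\theta_s$ passes through no switch that was read before $\omega_s$ was named.}
\end{equation}
Indeed, both input wires of such a switch were named earlier.

The \emph{far side} of $\omega_s$ is the right side of $B$ if the level of $\omega_s$ is at most $\nu$, and the left side otherwise. For $s'<s$, let $E_{s',s}$ be the event that $\theta_s$ is new and has the same endpoint as $\theta_{s'}$ on the far side of $\omega_s$. In a bad run, take a cycle of named threads, and consider the thread of this cycle that is the last to appear in the sequence $\theta_1,\theta_2,\dots$ for the first time. It is new at that moment, and it shares each of its endpoints with an earlier thread. So some $E_{s',s}$ occurs.

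We claim that $\Pr(E_{s',s})\le1/N$. Condition on the answers received before $\omega_s$ is named. They determine $\omega_{s'}$ and $\omega_s$, and the unread switches remain independent and uniform. If the two wires lie in the same butterfly, the event is impossible, because distinct threads of one butterfly have distinct endpoints.

Otherwise, expose the switches along $\theta_{s'}$. This fixes the endpoint that $\theta_s$ has to reach, and it exposes nothing in the butterfly of $\omega_s$. Next follow $\theta_s$ from $\omega_s$ to level $\nu$, exposing the switches on the way. The $\nu$ stages between level $\nu$ and the far side use every coordinate exactly once. Hence there is exactly one route from the current wire to the required endpoint, and it prescribes the values of $\nu$ distinct switches. If one of them was read before $\omega_s$ was named, the event is impossible by~\eqref{eq:new}. If not, none of them has been exposed, and they all take the prescribed values with probability $2^{-\nu}=1/N$.

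This proves the claim. A union bound over fewer than $2q^2$ pairs proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:query}}

\begin{proof}
Suppose a randomized decision tree computes $\varphi$ with $Q\le r\sqrt N/1000$ queries. Given an assignment, choose independent uniform positions $p_\xi\in\{1,\dots,r\}$, and run the tree on the encoding that uses these positions. By Lemma~\ref{lem:expand}, it accepts with probability at least $0.66$ under $\mathcal D_1$. It accepts with probability at most $1/3$ under $\mathcal D_0$.

A query to $z_{\xi,y,p}$ with $p\ne p_\xi$ is answered by $0$ without reading $\xi$. So $\xi$ has to be read only when its position is found. Fix the assignment. As long as fewer than $r/2$ positions of $\xi$ have been tried, all without success, the next position tried is $p_\xi$ with conditional probability at most $2/r$. At most $2Q/r$ variables ever have $r/2$ or more positions tried. The expected number of variables read is therefore at most $4Q/r$.

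Stop the simulation if it tries to read more than $q=\sqrt N/10$ variables. By Markov's inequality, this changes each acceptance probability by at most $0.04$. The two probabilities still differ by more than $0.24$, whereas Lemma~\ref{lem:cycle} allows at most $0.02$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:F}}

\begin{proof}
The four maps with index $s$ send $(\beta,\gamma)$ to
\[
\bigl(\beta\oplus(\gamma\oplus X_s)Y_s\oplus\gamma Y_s,\ \gamma\bigr)=(\beta\oplus X_sY_s,\ \gamma).
\]
So the matchings of a gadget form four disjoint paths, which we call \emph{strands}. The strand that starts at $(\beta,\gamma)$ in column $0$ ends at $(\beta\oplus\langle X,Y\rangle,\gamma)$ in column $4b$. If the controlling bit is $0$, every strand has both of its ends attached to the same host vertex. If the bit is $1$, every strand joins the two ends of the host edge. The host edges whose bit is $1$ form a subdivision of $H$. In it, each edge of $H$ becomes a path of $2\nu+1$ edges, and each inner vertex lies on exactly one of these paths.

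We partition $F$ into \emph{clusters}, one for each junction. The tree of a junction belongs to its own cluster. The tree of an inner vertex belongs to the cluster of the left junction of its path. A strand belongs to the cluster of the host vertex to which its start is attached. Each cluster is connected. An inner vertex has $O(r)$ host edges and a junction has $O(rg)$. Hence each cluster has at most $S=O(rg\nu b)=O(rb^3)$ vertices and diameter at most $\rho=O(\nu b)=O(b^2)$. Two distinct clusters are adjacent in $F$ exactly when their junctions are adjacent in $H$.

Suppose $\varphi(z)=0$. Put the cluster of $(u,\sigma)$ in class $\sigma-\chi(u)$. By~\eqref{eq:potential}, no edge joins different classes. The construction is invariant under $\sigma\mapsto\sigma+1$, so the size of the cluster of $(u,\sigma)$ does not depend on $\sigma$. The classes therefore have equal sizes.

Suppose $\varphi(z)=1$, and let $f$ be a function on $F$. Pick a vertex $v_C$ in each cluster $C$, and let $\mu$ be the mean of the values $f(v_C)$. For every edge of $H$, join the two chosen vertices by a path of length at most $2\rho+1$ inside the two clusters. Since $H$ is $g$-regular, an edge of $F$ lies on at most $g$ of these paths. By~\eqref{eq:expand} and Cauchy--Schwarz,
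\[
\frac g2\sum_C(f(v_C)-\mu)^2\le(2\rho+1)\,g\,\En_F(f).
\]
For $v\in C$ we also have $(f(v)-f(v_C))^2\le\rho\,\En_{F[C]}(f)$. Therefore
\[
\sum_v(f(v)-\mu)^2\le\bigl(2S\rho+4S(2\rho+1)\bigr)\En_F(f)=O(rb^5)\,\En_F(f).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fast}}

\begin{proof}
We bound both ends of the spectrum of $P$. For a function $f$ on $G$, write $Z(f)=w\sum_yf(y)^2$, where the sum is over the tube nodes.

\emph{The top tree.} We first show that every $f$ satisfies
\begin{equation}\label{eq:tree}
\sum_{y\in V(G)}d(y)f(y)^2=O\bigl(Z(f)+L\log L\cdot\En_G(f)\bigr).
\end{equation}
The tube nodes contribute at most $5Z(f)$. Comparing each leaf with its $M$ ports gives
\[
M\sum_jf(o_j)^2\le2Z(f)+2\En_G(f),
\]
and a leaf has degree $M+1$. Finally, match the $L-1$ internal nodes of the top tree to distinct leaves. An internal node $y$ that is matched to $o_j$ has degree at most three and satisfies $f(y)^2\le2f(o_j)^2+4\log L\cdot\En_G(f)$. Adding these bounds gives~\eqref{eq:tree}.

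\emph{The second eigenvalue.} Fix $f$ and put $\En=\En_G(f)$. Let $\En_v$ be the energy inside tube $v$, let $\En_{uv}$ be the energy on the edges between tubes $u$ and $v$, and let $\mu_{v,j}$ be the mean of $f$ on layer $j$ of tube $v$. By Jensen's inequality, the squared difference between the means of two completely joined layers is at most $w^{-2}$ times the energy between them. Hence
\[
(\mu_{v,j}-\mu_{v,1})^2\le L\En_v/w^2
\]
for all $v$ and $j$. For every edge $uv$ of $F$, whichever player owns it, it follows that
\[
(\mu_{u,1}-\mu_{v,1})^2\le3(L\En_u+\En_{uv}+L\En_v)/w^2 .
\]
Since $F$ has maximum degree three, the function $v\mapsto\mu_{v,1}$ has energy at most $9L\En/w^2$ on $F$. So there is a $\mu$ with $\sum_v(\mu_{v,1}-\mu)^2\le9\Lambda L\En/w^2$, and consequently
\[
\sum_{v,j}(\mu_{v,j}-\mu)^2\le20\Lambda L^2\En/w^2 .
\]
On layer $j$ of tube $v$, the quantity $w\sum_y(f(y)-\mu)^2$ equals the energy of the clique plus $w^2(\mu_{v,j}-\mu)^2$. Thus $Z(f-\mu)\le21\Lambda L^2\En$. By~\eqref{eq:tree},
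\[
\sum_yd(y)(f(y)-\mu)^2=O(\Lambda L^2)\,\En_G(f).
\]
By the variational characterization of the second eigenvalue, $1-\lambda_2=\Omega(1/(\Lambda L^2))$.

\emph{The smallest eigenvalue.} Put $\En^+(f)=\sum_{yy'\in E(G)}(f(y)+f(y'))^2$. Then $1+\lambda_{\min}$ is the minimum of $\En^+(f)/\sum_yd(y)f(y)^2$ over nonzero $f$. A layer contributes $(w-2)\sum_yf(y)^2+(\sum_yf(y))^2$ to $\En^+(f)$. Since $w\ge3$, this gives $Z(f)\le3\En^+(f)$. Also $\En_G(|f|)\le\En^+(f)$. Applying~\eqref{eq:tree} to $|f|$ yields $1+\lambda_{\min}=\Omega(1/(L\log L))$.

The lemma now follows from the standard bound $\|\pi_y(t)-\pi\|_1\le\sqrt{2m}\,\max\{\lambda_2,|\lambda_{\min}|\}^t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slow}}

\begin{proof}
Let $W$ be the union of the tubes in the class of the source's tube. The walk can leave $W$ only by stepping from a port to a leaf. The source is not a port, so a first exit at time $i$ requires $i\ge2$, a tube node at time $i-2$, and a port at time $i-1$. A tube node is adjacent to at most five ports and has degree at least $w$. A port moves to its leaf with probability at most $1/w$. So the first exit occurs at time $i$ with probability at most $5/w^2$, which proves the first assertion.

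The set $W$ contains a $1/K$ fraction of the tube nodes, whose degrees lie between $w$ and $5w$. Hence $\pi(W)\le5/K$, and
\[
\|\pi_x(t)-\pi\|_1\ge2\bigl(\pi_x(t)(W)-\pi(W)\bigr)\ge2-10t/w^2-10/K.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sim}}

\begin{proof}
The players use their public coins for all random choices of the algorithm. Give \emph{position} $j$ to the leaf $o_j$ and to all nodes in layer $j$ of any tube. Give each internal node of the top tree the position of its leftmost leaf. Call an edge \emph{long} if the positions of its ends differ by more than one. A long edge joins a node of the top tree to its right child. At each level of the tree, the intervals spanned by such edges are disjoint. So at most $\log L$ long edges pass over any given position.

Alice's input affects only the neighbor lists at position $1$, and Bob's input affects only those at position $L$. We maintain the following invariant: after $i$ rounds, Alice knows the states of all nodes at positions at most $L-1-i$, and Bob knows the states of all nodes at positions at least $2+i$. It holds for $i=0$.

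To simulate round $i+1$, Alice lacks only the messages sent from positions at least $L-i$ to positions at most $L-2-i$. They travel on at most $\log L$ long edges. Since $i<L/4$, we have $L-i\ge2+i$, so Bob can compute these messages and send them to her. In the same way, Alice sends Bob the messages from positions at most $1+i$ to positions at least $3+i$. Each round thus costs $O(\log L\log n)$ bits. The source has position $1$, so Alice knows its state throughout.
\end{proof}

\end{document}
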